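# Logarithmic minimax rates for calibrating space-varying operators with isolated spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a product-convolution operator lies in a known finite-dimensional subspace. We record $N$ of its impulse responses, at unknown positions in a bounded domain, in white Gaussian noise of known level $\sigma\le 1$. How much is gained by increasing $N$? For band-limited filters, Shannon sampling and well-conditioned configurations, we show that the minimax error, in the worst case over families with $C^s$ space variations, has order
$$\frac{\sigma}{\sqrt N}+\left(\frac{\log\big(1+\log(1+\sigma\sqrt{\log N})\big)}{\log N}\right)^{s}.$$
The lower bound holds for every such filter, with a single unknown scalar. The upper bound needs a generic condition on the filters. We also construct one fixed $C^s$ family whose minimax error stays above a negative power of $\log N$, even when the positions are drawn from an unknown density close to the uniform one.

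## 1 Introduction

A microscope is often calibrated by imaging small beads and fitting a low-dimensional model of its blur. The positions of the beads have to be estimated from the same images. Debarnot and Weiss [1] analyzed this procedure for general subspaces of operators. Their method locates each spike by correlation and then fits the operator by least squares.

Their bound on the operator error [1, Theorem 3.8] involves the relative noise level and the localization error. Neither decreases when more spikes are added. Yet the unknown is finite-dimensional, and with known positions least squares would have error of order $\sigma/\sqrt N$. One might expect a better estimator to close this gap. We show that most of it cannot be closed in general.

We use the product-convolution model of [1, Assumption 2.4], with independent sources. Let $\mathcal H$ be the space of real functions in $L^2(\mathbb R^D)$ with spectrum in $[-\Omega,\Omega]^D$, and let $\mathcal D=[-1,1]^D$.

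**Assumption 1.1 (The operators).** We know orthonormal filters $e_1,\dots,e_J\in\mathcal H$ and a map $F:\mathbb R^D\to\mathbb R^{J\times I}$. The operator with parameter $\gamma\in\mathbb R^I$ has, at the point $x$, the impulse response
$$E(x)\gamma=\Phi\big(x,F(x)\gamma\big),\qquad\text{where}\quad \Phi(x,\alpha)=\sum_{j=1}^J\alpha_j\,e_j(\cdot-x).$$

The map $F$ describes the space variations, and we call it the *family*. The expansions of [1] correspond to $(F(x)\gamma)_j=\sum_k\gamma_{j,k}f_k(x)$. Only the values of $F$ on $\mathcal D$ affect the data.

The normalized Shannon samples of $u\in\mathcal H$ are its coordinates in an orthonormal basis. We call them *pixels* and identify $\mathcal H$ with $\ell^2$.

**Assumption 1.2 (The observations).** We observe
$$y_n=\bar w_nE(\bar x_n)\bar\gamma+\sigma b_n,\qquad 1\le n\le N.$$
The positions $\bar x_n\in\mathcal D$ are unknown. All pixels of all the $b_n$ are independent standard Gaussian variables. The level $\sigma\in(0,1]$ is known, and $N\ge3$.

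The results are governed by the length
$$\delta=\delta(N,\sigma)=\frac{\log\big(1+\log(1+\sigma\sqrt{\log N})\big)}{\log N}.\tag{1}$$
It has order $\sigma/\sqrt{\log N}$ when $\sigma^2\log N\le1$. For fixed $\sigma$ and $N\to\infty$, it is equivalent to $\log\log\log N/\log N$.

### 1.1 Our contribution

- For every band-limited filter, every $N$ and every $\sigma$, we give a family with $I=1$ and bounded $C^s$ norm for which every estimator has worst-case error at least $c(\sigma/\sqrt N+\delta^s)$. The weights are known and the family meets the hypotheses of [1, Theorem 3.8]. See Theorem 3.1.
- We attain this rate for all families with bounded $C^s$ norm. This requires well-conditioned configurations and filters whose symmetrized correlations are linearly independent. See Theorem 3.2.
- In dimension one, slow rates persist for a fixed family and random positions with an unknown, nearly uniform density. One $C^s$ family has a logarithmic lower bound for all $N$, and one entire family admits no polynomial rate. See Theorem 3.4.
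- With unknown weights, a spectral gap and the same condition on the filters, the direction of $\bar\gamma$ can be estimated at the same rate. This is optimal when $J\ge2$. See Theorem 3.5.

These results have limitations. They concern worst cases over smoothness classes, and particular families can be much easier (Remark 4.3). The constants depend on the filters and the bandwidth. The exponent in Theorem 3.4 is not optimized. Finally, our estimator is designed to identify the rate. It may use a number of pixels that grows with $N$, and we make no claim about its practical performance.

### 1.2 Related works

**Operators from impulse responses.** Bigot, Escande and Weiss [2] study the estimation of smooth operators from noisy impulse responses at known positions. Unknown positions are treated in [1]. Recent works [3, 4] analyze the local geometry of related least squares problems. We know of no earlier minimax result for the operator under Assumptions 1.1 and 1.2.

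**Incidental parameters.** Each observation brings its own unknown position, as in the problem of Neyman and Scott [5]. In photometry, fitting the position is known to bias the fitted flux by a relative amount of order $\mathrm{SNR}^{-2}$ [6]. For pure convolutions, shift-invariant moments eliminate the positions, as in multi-reference alignment [7]. Space variations destroy this invariance.

**Errors in variables.** The closest statistical model is regression with a noisy covariate. For Gaussian errors and a nonparametric regression function, logarithmic rates are classical [8]. For a finite-dimensional parameter, Taupin [9] and Butucea and Taupin [10] give upper bounds, which can be logarithmic. The latter ask whether root-$N$ estimation is always possible. Our construction gives a negative answer in the minimax sense (Remark 3.2). Chen, Gu and Kwon [11] exclude polynomial rates for a related regression functional involving a non-analytic function. In Theorem 3.4, both hypotheses must obey the same exact parametric relation, and the function may be entire.

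**Techniques.** The combination of moment matching and polynomial approximation comes from [12, 13]. The unbiased estimation of analytic functions of a Gaussian mean is used for measurement error in [14]. Polynomial approximation in a fixed number of pixels suggests the scale $\log\log N/\log N$. To reach (1), we construct exact quadratic identities for band-limited responses and combine them with superoscillations [15]. The orthogonality used in Lemma 4.4 is the one behind the Padua points [16].

## 2 Preliminaries

Proofs are collected in Section 4.

### 2.1 Notation

Fix an integer $s\ge1$ and a number $\kappa\ge2$. We write $|\cdot|$ for Euclidean and spectral norms, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $\|\cdot\|$ for the norm of $\mathcal H$. The $C^s$ norm is the largest supremum norm of a partial derivative of order at most $s$. The projection $\Pi_M$ keeps the first $M$ pixels. We set
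$$L=\log N,\qquad \ell=\log(1+\sigma\sqrt L),\qquad\text{so that}\quad\delta=\log(1+\ell)/L.$$
Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ depend only on $D,I,s,\kappa,\Omega$ and the filters.

A *polynomial on $\mathcal H$* is a finite sum $Q(u)=\sum_k\langle B_k,u^{\otimes k}\rangle$. Here the $B_k$ are symmetric complex tensors with square-summable entries, and the pairing is bilinear. We put $\mathcal N(Q)=\sum_k\|B_k\|_{\mathrm{HS}}$. Since symmetrization is a contraction, $\mathcal N(QQ')\le\mathcal N(Q)\mathcal N(Q')$.

### 2.2 Further assumptions

Write $\bar\alpha_n=\bar w_nF(\bar x_n)\bar\gamma$, so that $y_n$ has mean $\Phi(\bar x_n,\bar\alpha_n)$.

**Assumption 2.1 (Well-conditioned configurations).** We have $|\bar\gamma|\le\kappa$. For all $n$, $|\bar w_n|\le\kappa$ and $|\bar\alpha_n|\ge1/\kappa$. Moreover,
$$G:=\frac1N\sum_{n=1}^N\bar w_n^2F(\bar x_n)^TF(\bar x_n)\succeq\kappa^{-1}\mathrm{Id}.\tag{2}$$

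Inequality (2) is the conditioning hypothesis of [1, Theorem 3.8], taken at the true positions. If $\|F\|_{C^s}\le\kappa$, every pair $(\bar x_n,\bar\alpha_n)$ lies in the compact set
$$\mathcal K=\mathcal D\times\{\alpha\in\mathbb R^J:\ 1/\kappa\le|\alpha|\le\kappa^3\}.$$

The next assumption is used only for upper bounds. Let $C_{jk}(x)=\langle e_j(\cdot-x),e_k\rangle$.

**Assumption 2.2 (Independent correlations).** The functions $C_{jk}+C_{kj}$, $1\le j\le k\le J$, are linearly independent.

### 2.3 Some intuition on Assumption 2.2

The assumption is automatic for $J=1$, and it depends only on the span of the filters. It holds for an open dense set of $J$-tuples. Indeed, it amounts to the nonvanishing of some determinant of point values, which is polynomial in the filters, and it holds when $\widehat{e_j}(\omega)=|\omega|^{2^j}$ on the frequency cube.

Its role is to make the position visible to quadratic forms, whatever the shape of the response.

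**Proposition 2.1.** *Under Assumption 2.2, there are $\xi_0\in(0,1/2]$ and quadratic forms $q_\xi$, indexed by $|\xi|_\infty\le\xi_0$, such that $\mathcal N(q_\xi)\le C$ and, for all $x$ and $\alpha$,*
$$q_\xi(\Phi(x,\alpha))=|\alpha|^2\chi(x)\exp(i\langle\xi,x\rangle),\qquad \chi(x)=\prod_{d=1}^D\frac{\sin(\xi_0x_d)}{\xi_0x_d}.\tag{3}$$

**Proposition 2.2.** *Under Assumption 2.2, $\Phi$ is bi-Lipschitz on $\mathcal K$. There are an integer $M$ and a $C^\infty$ map $(\mathsf X,\mathsf A):\mathbb R^M\to\mathbb R^D\times\mathbb R^J$ sending $\Pi_M\Phi(x,\alpha)$ to $(x,\alpha)$ for every $(x,\alpha)\in\mathcal K$.*

Taking unit vectors $\alpha$ shows that the identifiability condition [1, Assumption 2.2] holds on $\mathcal D$ with $\phi(t)=\min(ct^2,1)$. The slow rates below therefore occur for problems that are Lipschitz stable.

## 3 Main results

We work under Assumptions 1.1 and 1.2.

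### 3.1 Estimating the operator with known weights

Define
$$\mathcal R_{N,\sigma}(F)=\inf_{\hat\gamma}\ \sup\ \mathbb E|\hat\gamma-\bar\gamma|.$$
The supremum runs over the configurations satisfying Assumption 2.1. The estimator knows $F$, the filters, $\sigma$ and the weights.

For a scalar function $f$, the *gain family* $f$ is defined by $I=1$ and $F=(f,0,\dots,0)^T$. With unit weights, its observations are
$$y_n=\bar\gamma\,f(\bar x_n)\,e_1(\cdot-\bar x_n)+\sigma b_n.\tag{4}$$
The operator is then known up to one scalar.

**Theorem 3.1 (Lower bound).** *There is $c=c(s,\Omega)>0$ with the following property. For all $N\ge3$ and $\sigma\in(0,1]$, there is a function $f$ with $\|f-1\|_{C^s}\le1/4$ such that, for every choice of filters,*
$$\mathcal R_{N,\sigma}(f)\ge c\left(\frac\sigma{\sqrt N}+\delta^s\right).$$

**Theorem 3.2 (Upper bound).** *Under Assumption 2.2, for all $N\ge3$, all $\sigma\in(0,1]$ and all $F$ with $\|F\|_{C^s}\le\kappa$,*
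$$\mathcal R_{N,\sigma}(F)\le C\left(\frac\sigma{\sqrt N}+\delta^s\right).$$

**Remark 3.1.**

- In Theorem 3.1, $E^*(x)E(x)\in[9/16,25/16]$, and the Lipschitz constant of $E$ is bounded independently of $N$ and $\sigma$. The ranges of $E(x)$ are those of a convolution with a known filter.
- The regularity assumed in [1, Theorem 3.8] is Lipschitz continuity, so the lower bound with $s=1$ applies. A bounded number of well-conditioned spikes already gives error $O(\sigma)$. As long as $\sigma^2\log N\le1$, using $N$ spikes gains only a factor $\sqrt{\log N}$.
- For $s=2$, in the same range, an error $\sigma^2/\log N$ is unavoidable. This is within a logarithm of the order of the bias described in [6].
- For fixed $\sigma$ and large $N$, the rate is $(\log\log\log N/\log N)^s$.

Theorem 3.2 follows by estimating the entries of the normal equations directly, using the following statistics.

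**Proposition 3.3 (Nearly unbiased statistics).** *Let Assumption 2.2 hold. Let $\|\psi\|_{C^s(\mathbb R^D)}\le1$, and let $\mu$ be a monomial on $\mathbb R^J$ of degree at most two. There is a polynomial $S$ in finitely many pixels such that, for every $(x,\alpha)\in\mathcal K$ and $y=\Phi(x,\alpha)+\sigma b$,*
$$|\mathbb ES(y)-\psi(x)\mu(\alpha)|\le C\delta^s,\qquad \sqrt{\operatorname{Var}S(y)}\le C\big(\sigma+\sqrt N\delta^s\big).$$

### 3.2 A fixed family and random positions

The family in Theorem 3.1 depends on $N$, and the proof places the spikes on special grids. Neither feature is needed for slow rates.

Consider (4) with $D=1$, and fix $e_1$, $\sigma$ and $\eta\in(0,1/4]$. Let the positions be independent with an unknown density $\rho$ on $[-1,1]$. Define
$$\mathcal R_N^{\rm rand}(f)=\inf_{\hat\gamma}\sup\big\{\mathbb E|\hat\gamma-\bar\gamma|:\ \bar\gamma\in[1,2],\ \|\rho-\tfrac12\|_{C^s[-1,1]}\le\eta\big\}.$$

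**Theorem 3.4 (Nearly uniform positions).** *There are real functions $f_1,f_2$ with $\|f_i-1\|_{C^s[-1,1]}\le1/4$ such that:*

1. *$\mathcal R_N^{\rm rand}(f_1)\ge c\,(\log N)^{-60s}$ for all $N\ge3$, where $c=c(s,\eta,\sigma,\Omega)>0$.*
2. *$f_2$ is the restriction of an entire function, and $\limsup_{N\to\infty}N^a\mathcal R_N^{\rm rand}(f_2)=\infty$ for every $a>0$.*

**Remark 3.2.** The proof uses only that the mean of an observation is an entire function of the position and the amplitude. Theorem 3.4 therefore also holds for the regression model
$$Y=\bar\gamma f(X)+\sigma b,\qquad Z=X+\sigma b',$$
where $(Y,Z)$ is observed and $b,b'$ are standard Gaussian variables, independent of each other and of $X$. Thus the root-$N$ rate asked about in [10] cannot always be attained uniformly over smooth design densities, and neither can any other polynomial rate.

### 3.3 The case of unknown weights

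Only the line spanned by $\bar\gamma$ is now identifiable. We normalize $|\bar\gamma|=1$ and use the loss $\sin\angle(\hat\gamma,\bar\gamma)$. The positive semidefinite matrix
$$G'=\frac1N\sum_{n=1}^NF(\bar x_n)^T\big(|\bar\alpha_n|^2\mathrm{Id}-\bar\alpha_n\bar\alpha_n^T\big)F(\bar x_n)$$
annihilates $\bar\gamma$. In Assumption 2.1, we replace (2) by $G'\succeq\kappa^{-1}(\mathrm{Id}-\bar\gamma\bar\gamma^T)$. Let $\mathcal R'_{N,\sigma}(F)$ be the resulting minimax risk, for estimators that do not know the weights.

**Theorem 3.5 (Unknown weights).** *Let $N\ge3$ and $\sigma\in(0,1]$. Under Assumption 2.2, $\mathcal R'_{N,\sigma}(F)\le C(\sigma/\sqrt N+\delta^s)$ whenever $\|F\|_{C^s}\le\kappa$. Conversely, for any $J\ge2$ filters, some family with $I=2$ and $\|F\|_{C^s}\le\kappa$ satisfies $\mathcal R'_{N,\sigma}(F)\ge c(\sigma/\sqrt N+\delta^s)$.*

## 4 Proofs

### 4.1 Proofs of the propositions from Section 2

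**Proof of Proposition 2.1.** For $\zeta\in\mathbb R^D$, put
$$H^\zeta_{jk}(\omega)=\widehat{e_j}(\omega)\widehat{e_k}(-\omega-\zeta)+\widehat{e_k}(\omega)\widehat{e_j}(-\omega-\zeta).$$
Translation is continuous in $L^2$, so $\zeta\mapsto H_{jk}^\zeta$ is continuous in $L^1$. The functions $H^0_{jk}$, $j\le k$, are real and are the Fourier transforms of $C_{jk}+C_{kj}$. They are therefore linearly independent over $\mathbb C$, and have a dual family $\theta_{jk}\in L^\infty$.

Choose $\xi_0\le1/2$ so that the matrix $(\int\theta_{jk}H^\zeta_{j'k'})$ is within $1/2$ of the identity for $|\zeta|_\infty\le2\xi_0$. Inverting this matrix gives a combination $\theta^\zeta$ of the $\theta_{jk}$, with bounded continuous coefficients, such that $\int\theta^\zeta H^\zeta_{jk}$ equals $2$ for $j=k$ and $0$ otherwise. For $u=\Phi(x,\alpha)$ we obtain
$$\int\theta^\zeta(\omega)\,\widehat u(\omega)\,\widehat u(-\omega-\zeta)\,d\omega=|\alpha|^2\exp(i\langle\zeta,x\rangle).$$
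Define $q_\xi(u)$ as the average of the left side over $\zeta\in\xi+[-\xi_0,\xi_0]^D$. This gives (3). In the variables $\omega$ and $\omega'=-\omega-\zeta$, the form $q_\xi$ has a uniformly bounded kernel on $[-\Omega,\Omega]^{2D}$. Its Hilbert–Schmidt norm is therefore bounded. ∎

**Proof of Proposition 2.2.** The map $\Phi$ is smooth because the filters are band-limited. Let $\mathcal K'$ be a compact neighborhood of $\mathcal K$ in $(-2,2)^D\times(\mathbb R^J\setminus\{0\})$. Let $\xi^d$ be $\xi_0$ times the $d$-th coordinate vector. By (3), the formulas
$$x_d=\xi_0^{-1}\arg q_{\xi^d}(u),\qquad\alpha_j=\langle u,e_j(\cdot-x)\rangle$$
define a smooth map near $\Phi(\mathcal K')$ that inverts $\Phi$ on $\mathcal K'$. Hence $\Phi$ is bi-Lipschitz on $\mathcal K'$.

As $M\to\infty$, the derivative of $(\mathrm{Id}-\Pi_M)\Phi$ tends to zero uniformly on the convex hull of $\mathcal K'$. For large $M$, $\Pi_M\Phi$ is thus bi-Lipschitz on $\mathcal K'$, and is a smooth embedding of its interior. The inverse is smooth on the image submanifold. A partition of unity extends it from the compact set $\Pi_M\Phi(\mathcal K)$ to $\mathbb R^M$. ∎

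### 4.2 Proof of Theorem 3.1

We use Le Cam's inequality. Let $\mathbb P_0,\mathbb P_1$ be the laws of the data under two priors, which give the parameter the values $\gamma_0$ and $\gamma_1$. For any metric loss $d$, every estimator satisfies
$$\max_i\mathbb E_i\,d(\hat\gamma,\gamma_i)\ge\tfrac12d(\gamma_0,\gamma_1)\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big).\tag{5}$$

**Lemma 4.1.** *Let $h\in\mathcal H$ have norm one, and put $u(t,a)=a\,h(\cdot-(t,0,\dots,0))$. For a measurable test $\varphi$ with values in $[0,1]$, the function $g(t,a)=\mathbb E\varphi(u(t,a)+\sigma b)$ extends to an entire function on $\mathbb C^2$. It is bounded on compact sets, uniformly in $\varphi$ and $h$, and*
$$|g(t,1)|\le\exp\left(\frac{\sinh^2(\Omega\operatorname{Im}t)}{2\sigma^2}\right).$$

*Proof.* The Fourier multiplier $a\exp(-it\omega_1)$ extends $u$ to an entire map into the complexification of $\mathcal H$, with $\|u\|\le|a|\exp(\Omega|t|)$. For real arguments, the Cameron–Martin formula gives
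$$g=\mathbb E\left[\varphi(\sigma b)\exp\left(\frac{\langle u,b\rangle}\sigma-\frac{\langle u,u\rangle}{2\sigma^2}\right)\right].$$
With bilinear pairings, the exponential is a holomorphic function of $u$ with values in $L^2(\mathbb P)$. The expectation of its modulus is $\exp(\|\operatorname{Im}u\|^2/2\sigma^2)$. Finally, $\operatorname{Im}u(t,1)=(u(t,1)-u(\bar t,1))/2i$ is given by a multiplier of modulus $|\sinh(\omega_1\operatorname{Im}t)|$. ∎

*i) Two indistinguishable grids.* Set
$$R=\ell/\Omega,\quad A=\max(3,R),\quad r=R/A\le1,\quad m=\lceil4L/\log A\rceil,\quad\Delta=2r/m.$$
We have $\log A\le CL$ and $r\log A\asymp\log(1+R)\asymp\log(1+\ell)$. Therefore $\Delta\asymp\delta$, with constants depending only on $\Omega$.

Let $t_k=-r+k\Delta$ for $0\le k\le m$. For $i\in\{0,1\}$, let $\rho_i$ give mass $2^{1-m}\binom mk$ to each $t_k$ with $k\equiv i\pmod2$. These are probability measures on $[-1,1]$.

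Since $\sinh\ell\le\exp(\ell)-1=\sigma\sqrt L$, Lemma 4.1 gives $|g(t,1)|\le\sqrt N$ for $|\operatorname{Im}t|\le R$. The integral of $g(\cdot,1)$ against $\rho_0-\rho_1$ is, up to sign, $2^{1-m}$ times an $m$-th finite difference of step $\Delta$. Cauchy's inequality yields
$$\left|\int g(t,1)\,d(\rho_0-\rho_1)(t)\right|\le2\Big(\frac rm\Big)^m\frac{m!\sqrt N}{R^m}\le2\sqrt N A^{-m}\le2N^{-7/2}.$$
This holds for every test $\varphi$. Let $\mathbb P_i$ be the law of $N$ independent copies of $u(t,1)+\sigma b$ with $t\sim\rho_i$. Then
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le2N^{-5/2}\le1/2.\tag{6}$$

*ii) The family.* Put
$$\epsilon=\tfrac14(\Delta/\pi)^s,\qquad f(x)=1+\epsilon\cos\big(\pi(x_1+r)/\Delta\big),\qquad\gamma_i=\frac1{1+(-1)^i\epsilon}.$$
Since $\Delta\le2$, we have $\|f-1\|_{C^s}\le1/4$.

Under hypothesis $i$, take $\bar\gamma=\gamma_i$, unit weights, and independent positions $(t,0,\dots,0)$ with $t\sim\rho_i$. At each of these positions $\gamma_if=1$. Assumption 2.1 always holds, and the data have law $\mathbb P_i$ with $h=e_1$. As $\gamma_1-\gamma_0\ge2\epsilon$, (5) and (6) give $\mathcal R_{N,\sigma}(f)\ge\epsilon/2\ge c\delta^s$.

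*iii) The parametric term.* Place all spikes at $0$, and compare $\bar\gamma=1$ with $\bar\gamma=1+\sigma/(2\sqrt N)$. The two stacked means are at distance at most $5\sigma/8$, so the total variation is below $1/2$. By (5), $\mathcal R_{N,\sigma}(f)\ge\sigma/(8\sqrt N)$. ∎

### 4.3 Proof of Proposition 3.3

We use two facts from approximation theory.

**(J)** Let $K$ be a cube in the interior of a cube $K'$, and let $\Psi\in C^k(K')$ with $k\ge1$. For each $d\ge1$ there is a polynomial $Q_d$ of degree at most $d$ such that, on $K$,
$$|Q_d-\Psi|\le Cd^{-k}\|\Psi\|_{C^k},\qquad|\nabla Q_d|\le C\|\Psi\|_{C^k}.$$
Here $C$ depends only on $k,K,K'$. This is the simultaneous Jackson theorem [17, Theorem 1], applied after a cutoff.

**(B)** If $Q$ has degree at most $d$ and $|Q|\le1$ on $u+[-1,1]^M$, then $|Q(u+z)|\le\exp(d|z|_1)$ for $z\in\mathbb C^M$. To see this, apply Bernstein's ellipse inequality in each variable and use $t+\sqrt{1+t^2}\le\exp(t)$. For $u=0$ and $d\ge1$, Cauchy's formula then bounds the sum of the moduli of the coefficients by $C_M^d$.

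The next lemma is standard.

**Lemma 4.2.** *Let $Q$ be a real polynomial of degree at most $d$ in finitely many pixels. Put $\widetilde Q(y)=\mathbb E_{b'}Q(y+i\sigma b')$, with $b'$ standard Gaussian. Let $Z$ be a standard complex Gaussian vector. For $y=u+\sigma b$,*
$$\mathbb E\widetilde Q(y)=Q(u),\qquad\operatorname{Var}\widetilde Q(y)=\mathbb E|Q(u+\sigma Z)-Q(u)|^2\le\mathbb E|Q(u+\sigma Z)|^2.\tag{7}$$
*If $\|u\|\le\kappa^3$, then also*
$$\sqrt{\operatorname{Var}\widetilde Q(y)}\le\mathcal N(Q)\,(\kappa^6+d\sigma^2)^{d/2}.\tag{8}$$

*Proof.* Taylor's formula at $u$ gives
$$\widetilde Q(y)=\sum_\beta\frac{\sigma^{|\beta|}\partial^\beta Q(u)}{\beta!}\mathrm{He}_\beta(b).$$
The Hermite polynomials $\mathrm{He}_\beta(b)$ are orthogonal with squared norms $\beta!$. So are the monomials $Z^\beta$. This proves (7).

If $Q$ is homogeneous of degree $n\le d$, the same expansion gives
$$\mathbb E\widetilde Q(y)^2\le\mathcal N(Q)^2\sum_{k=0}^n\binom nk\frac{n!}{(n-k)!}\sigma^{2k}\|u\|^{2(n-k)}\le\mathcal N(Q)^2(\|u\|^2+n\sigma^2)^n.$$
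The triangle inequality over the homogeneous parts gives (8). ∎

We take $S=\widetilde Q$, for a polynomial $Q$ that approximates $\psi(x)\mu(\alpha)$ at the points $\Phi(x,\alpha)$.

**The case $\ell\le2$.** Here $\delta\asymp\sigma/\sqrt L$. With the maps of Proposition 2.2, let $\Psi=(\psi\circ\mathsf X)(\mu\circ\mathsf A)$. Apply (J) with $k=s$ on $K=[-\kappa^3-1,\kappa^3+1]^M$. Choose
$$d_0=\lceil1/\sigma\rceil,\qquad d=\Big\lceil\sigma^{-1}\max\Big(1,\sqrt{L/(16M)}\Big)\Big\rceil,\qquad Q=Q_d.$$
The bias is at most $Cd^{-s}\le C\delta^s$.

To bound the variance, write $Q=Q_{d_0}+(Q_d-Q_{d_0})$ and let $u\in\Pi_M\Phi(\mathcal K)$. Applying (B) to $\nabla Q_{d_0}$, with $d_0\sigma\le2$, gives
$$|Q_{d_0}(u+\sigma Z)-Q_{d_0}(u)|\le C\sigma|Z|_1\exp(2|Z|_1).$$
By (7), the first part has standard deviation at most $C\sigma$.

The second part is bounded by $C\sigma^s$ on $K$. We have $\mathbb E\exp(t|Z|_1)\le2^M\exp(Mt^2/2)$ and $Md^2\sigma^2\le4M+L/4$. By (B) and (7), its standard deviation is at most
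$$C\sigma^s\exp(Md^2\sigma^2)\le C\sigma^sN^{1/4}\le C\sqrt N\delta^s.$$

**The case $\ell>2$.** Let $\vartheta\in(0,1]$ be a constant to be fixed below, and set
$$p=\lceil\vartheta L/\ell\rceil,\qquad m=\lceil\vartheta L/\log(1+\ell)\rceil,\qquad\tau=\xi_0p/m.$$
Then $p\le m\le(1+\ell)p$, so $\xi_0/(1+\ell)\le\tau\le1/2$. We will reach accuracy $m^{-s}$ with a polynomial whose degree is only $O(p)$. Until $\vartheta$ is fixed, the constants do not depend on it.

*i) Approximation with low frequencies.* For $x\in\mathcal D$, put $v(x)=(\sin(\tau x_d)/\tau)_d\in[-1,1]^D$. The function $v\mapsto\psi\big((\arcsin(\tau v_d)/\tau)_d\big)$ has $C^s$ norm at most $C$ on $[-3/2,3/2]^D$, uniformly in $\tau$. By (J), there is a polynomial $P$ of degree at most $m$, bounded by $C$ on $[-1,1]^D$, such that $|P(v(x))-\psi(x)|\le Cm^{-s}$ on $\mathcal D$. Expanding the sines and using the coefficient bound in (B), we obtain
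$$P(v(x))=\sum_{k\in\mathbb Z^D,\ |k|_\infty\le m}a_k\exp(i\tau\langle k,x\rangle),\qquad\sum_k|a_k|\le(C/\tau)^m.$$

*ii) An exact representation.* Divide all the $q_\xi$ by one constant so that $W=q_0(\Phi(x,\alpha))$ lies in $[1-\beta,1]$ on $\mathcal K$, for some $\beta<1$. This is possible because $\chi>0$ on $\mathcal D$. Since $|\tau k/p|_\infty\le\xi_0$, we may define
$$Q^{(1)}=\sum_ka_k\,(q_{\tau k/p})^p.$$
By (3),
$$Q^{(1)}(\Phi(x,\alpha))=W^pP(v(x)).$$
This identity is exact, so the large coefficients $a_k$ amplify no approximation error. The degree of $Q^{(1)}$ is at most $2p$, and $\mathcal N(Q^{(1)})\le C^p(C(1+\ell))^m$.

*iii) Removing the factor $W^p$.* Fix $\beta'\in(\beta,1)$. For an integer $A$, put
$$Q^{(2)}=\sum_{k=0}^{Ap}\binom{p+k-1}{k}(1-q_0)^k.$$
This truncates the Taylor series of $W^{-p}$ at $1$. On $\mathcal K$, the omitted tail is at most $(\beta/\beta')^{Ap}(1-\beta')^{-p}$. For a sufficiently large constant $A$, it is at most $2^{-p}$. Hence $|W^pQ^{(2)}-1|\le2^{-p}$ on $\Phi(\mathcal K)$. The degree is at most $2Ap$. Since $\binom{p+k-1}{k}\le2^{p+k}$, we have $\mathcal N(Q^{(2)})\le C^p$.

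*iv) The factor $\mu$.* Apply (J) with $k=2s$ to the smooth function $\mu\circ\mathsf A$, on the same cube $K$ as before. This gives a polynomial $Q^{(3)}$ of degree at most $p$ in $M$ pixels, within $Cp^{-2s}$ of $\mu(\alpha)$ on $\Phi(\mathcal K)$. By (B), $\mathcal N(Q^{(3)})\le C^p$.

*v) Conclusion.* Let $Q=\operatorname{Re}(Q^{(1)}Q^{(2)}Q^{(3)})\circ\Pi_{M'}$. By compactness, $M'$ can be chosen so that the projection changes the values on $\Phi(\mathcal K)$ by at most $m^{-s}$. Neither the projection nor the real part increases $\mathcal N$.

We have $\deg Q\le Cp$ and $p\le2L$, so $\log(\kappa^6+\sigma^2\deg Q)\le C\ell$. By (8), for some constant $C_1\ge1$,
$$\sqrt{\operatorname{Var}\widetilde Q(y)}\le\exp\big(C_1[p\ell+m\log(1+\ell)]\big)\le\exp\big(2C_1(\vartheta L+\ell)\big).$$
Now fix $\vartheta=1/(8C_1)$. Since $\sigma\le1$ and $\delta\ge1/L$, the last bound is at most
$$N^{1/4}(1+\sqrt L)^{2C_1}\le C\sqrt N\delta^s.$$
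The bias is at most $C(m^{-s}+2^{-p}+p^{-2s})$. We have $m\ge\vartheta/\delta$, and $p\ge\vartheta\sqrt L$ because $\ell\le\sqrt L$. The bias is therefore at most $C\delta^s$. ∎

**Remark 4.3.** The space variations are what cause the slow rate. Take $f\equiv1$ in (4) and $\bar\gamma\in[1,2]$. On a noiseless response, $q_0^2$ equals $\bar\gamma^4\chi(x)^2$, while the average of $q_\xi$ over $|\xi|_\infty\le\xi_0$ equals $\bar\gamma^2\chi(x)^2$. After truncation to enough pixels, Lemma 4.2 estimates the averages of both over the spikes with error $O(N^{-1/2})$. Their ratio gives $\bar\gamma^2$ at this rate.

### 4.4 Proof of Theorem 3.2

Let $z=N^{-1}\sum_n\bar w_nF(\bar x_n)^T\bar\alpha_n$, so that $G\bar\gamma=z$. Each entry of $G$ and $z$ is a sum of boundedly many averages
$$\frac1N\sum_nt_n\,\psi(\bar x_n)\mu(\bar\alpha_n),$$
with known numbers $|t_n|\le C$ and $\|\psi\|_{C^s}\le1$. Replace each average by $N^{-1}\sum_nt_nS(y_n)$, with $S$ from Proposition 3.3. This defines $\hat G$ and $\hat z$. By independence, the error $\mathcal E=\kappa|\hat G-G|+|\hat z-z|$ satisfies
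$$\mathbb E\,\mathcal E\le C(\sigma/\sqrt N+\delta^s).$$
Let $\hat\gamma$ minimize $|\hat G\gamma-\hat z|$ over $|\gamma|\le\kappa$. By (2),
$$\kappa^{-1}|\hat\gamma-\bar\gamma|\le|G\hat\gamma-z|\le|\hat G\hat\gamma-\hat z|+\mathcal E\le|\hat G\bar\gamma-\hat z|+\mathcal E\le2\mathcal E.\qquad∎$$

### 4.5 Proof of Theorem 3.4

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. Function norms are taken on $[-1,1]$. Markov's inequality gives $\|T_k^{(j)}\|_\infty\le k^{2j}$. The following lemma shows that a change of density can imitate a change of gain.

**Lemma 4.4.** *Let $P,\nu,\lambda$ be positive integers with $\lambda\ge8P\nu$. Let $f=f_0+aT_\lambda+r$, where $a\in(0,1]$ and $f_0$ is a polynomial of degree at most $\nu$. Suppose that $r\in C^s$ and*
$$\|f\|_\infty\le2,\qquad\|r\|_\infty\le a\lambda^{-4}/6,\qquad\|r^{(j)}\|_\infty\le a\lambda^{2j}\quad(1\le j\le s).$$
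*Put $\epsilon=c_s\eta a\lambda^{-4s-6}$, with $c_s>0$ sufficiently small. There is a probability density $\rho$ with $\|\rho-1/2\|_{C^s}\le\eta$ such that*
$$\int_{-1}^1Q(x,f(x))\rho(x)\,dx=\frac12\int_{-1}^1Q(x,(1+\epsilon)f(x))\,dx\tag{9}$$
*for every polynomial $Q$ of total degree at most $P$.*

*Proof.* Let $n=P\nu$, so that $n+1\le\lambda/4$. Let $\mathcal V$ be the space of real polynomials $q(x,z)$ of degree at most $n$ in each variable. Write $[q]=\sup_{[-1,1]^2}|q|$.

*i) The graph of $T_\lambda$ controls the square.* Expand $q=\sum_{i,j\le n}q_{ij}U_i(x)T_j(z)$. Then
$$\sin\theta\;q(\cos\theta,\cos\lambda\theta)=\sum_{i,j}q_{ij}\sin((i+1)\theta)\cos(j\lambda\theta).$$
Different pairs $(i,j)$ involve disjoint sets of sine frequencies $|j\lambda\pm(i+1)|$. The products on the right are thus orthogonal on $[0,\pi]$, with squared norms at least $\pi/4$. Since $\sin\theta\ge\sin^2\theta$,
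$$\|q(\cdot,T_\lambda)\|_{L^2}^2\ge\frac\pi4\sum_{i,j}q_{ij}^2.$$
Using $|U_i|\le n+1$ and the Cauchy–Schwarz inequality, we get
$$[q]\le\lambda^2\|q(\cdot,T_\lambda)\|_{L^2}.\tag{10}$$

*ii) Perturbing the graph.* For $|x|\le1$ and $|z|\le1+\lambda^{-2}$, we have
$$|\partial_x^i\partial_z^jq(x,z)|\le2\lambda^{2(i+j)}[q].\tag{11}$$
This follows from Markov's inequality and Chebyshev's growth inequality, since $T_n(1+\lambda^{-2})\le\cosh(\sqrt2\,n/\lambda)\le2$.

Let $v=T_\lambda+r/a$. By (11), $\|q(\cdot,v)-q(\cdot,T_\lambda)\|_{L^2}\le\frac12\lambda^{-2}[q]$. Together with (10), this gives
$$[q]\le2\lambda^2\|q(\cdot,v)\|_{L^2}.\tag{12}$$
In particular, $\|q(\cdot,v)\|_{L^2}$ is a Euclidean norm on $\mathcal V$.

*iii) The density.* Define on $\mathcal V$ the linear form
$$\Lambda(q)=\frac12\int_{-1}^1\big(q(x,v+\epsilon f/a)-q(x,v)\big)\,dx.$$
All arguments lie in the range of (11). By (11) and (12),
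$$|\Lambda(q)|\le8\lambda^4(\epsilon/a)\|q(\cdot,v)\|_{L^2}.$$
Let $q^*\in\mathcal V$ be the Riesz representative of $\Lambda$. By (12), $[q^*]\le16\lambda^6\epsilon/a$. Set $\rho(x)=\frac12+q^*(x,v(x))$.

We have $\|v^{(j)}\|_\infty\le2\lambda^{2j}$ for $1\le j\le s$. The chain rule and (11) give
$$\|\rho-1/2\|_{C^s}\le C_s\lambda^{4s}[q^*]\le\eta$$
for small $c_s$. Thus $\rho>0$, and $\int\rho=1$ because $\Lambda(1)=0$. Finally, $q(x,z)=Q(x,f_0(x)+az)$ belongs to $\mathcal V$. For this $q$, the identity defining $q^*$ is (9). ∎

**From moments to risk.** Compare $\bar\gamma=1$ and the density $\rho$ with $\bar\gamma=1+\epsilon$ and the uniform density. Fix $B>0$. By Lemma 4.1, the functions $g$ are uniformly bounded on the polydisc of radius $8\exp(B)$. On $[-4,4]^2$, they are therefore within a constant times $\exp(-BP)$ of their Taylor polynomials of total degree $P$.

By (9), the total variation between the two laws of one observation is at most $C_B\exp(-BP)$, where $C_B$ depends only on $B,\sigma,\Omega$. Under the hypotheses of Lemma 4.4, (5) now gives
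$$NC_B\exp(-BP)\le\tfrac12\quad\Longrightarrow\quad\mathcal R_N^{\rm rand}(f)\ge\epsilon/4.\tag{13}$$

**Proof of 1.** Let
$$\lambda_k=8^{3^k},\qquad a_k=\lambda_k^{-2s-1},\qquad f_1=1+\sum_{k\ge0}a_kT_{\lambda_k}.$$
Then $\|f_1-1\|_{C^s}\le\sum_k\lambda_k^{-1}\le1/4$.

For $k\ge1$, take $\nu=\lambda_{k-1}$, $\lambda=\lambda_k=\nu^3$ and $a=a_k$. Let $r$ be the sum of the terms of index greater than $k$. For $0\le j\le s$,
$$\|r^{(j)}\|_\infty\le2\lambda^{3(2j-2s-1)}=2a\lambda^{2j}\,\lambda^{-2(2s+1-2j)}.$$
This implies the bounds on $r$ required in Lemma 4.4.

Take $B=1$ and $P=\lceil2\log N\rceil$. The condition in (13) holds for large $N$. Let $k$ be the smallest index with $\lambda_{k-1}^2\ge8P$, so that $\lambda\ge8P\nu$. For large $N$, we have $k\ge2$ and $\lambda=\lambda_{k-2}^9\le(8P)^{9/2}$. Hence
$$\mathcal R_N^{\rm rand}(f_1)\ge c\lambda^{-6s-7}\ge c'(\log N)^{-60s}.$$
The risk is nonincreasing in $N$, so decreasing the constant covers all $N\ge3$.

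**Proof of 2.** Start with $\lambda_0=1$. Given $\lambda_{k-1}$, put $B_k=2k^2\lambda_{k-1}$, and choose an integer $P_k\ge1$ with $C_{B_k}\le\exp(B_kP_k/2)$. Set
$$\lambda_k=8P_k\lambda_{k-1},\qquad a_k=\exp(-k\lambda_k),\qquad f_2=1+\sum_{k\ge k_0}a_kT_{\lambda_k}.$$
Since $|T_\lambda(z)|\le(1+2|z|)^\lambda$, the function $f_2$ is entire. For large $k_0$, $\|f_2-1\|_{C^s}\le1/4$.

As $\lambda_{k+1}\ge8\lambda_k$, the tail after the $k$-th term has $C^s$ norm at most $a_k\lambda_k^{-4}/6$ for large $k$. Lemma 4.4 applies with $\nu=\lambda_{k-1}$ and $P=P_k$. The condition in (13) holds for $N_k=\lfloor\frac12\exp(k^2\lambda_k/8)\rfloor$. Therefore
$$\mathcal R_{N_k}^{\rm rand}(f_2)\ge c\exp(-k\lambda_k)\lambda_k^{-4s-6}=N_k^{-o(1)}.\qquad∎$$

For Remark 3.2, replace $u(t,a)$ in Lemma 4.1 by $(a,t)\in\mathbb R^2$. The functions $g$ remain entire and uniformly bounded on compact sets, which is all that (13) requires.

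### 4.6 Proof of Theorem 3.5

*Upper bound.* The entries of $G'$ are sums of averages covered by Proposition 3.3, with monomials of degree two and with coefficients that do not involve the weights. This gives $\hat G'$ with $\mathbb E|\hat G'-G'|\le C(\sigma/\sqrt N+\delta^s)$. Let $\hat\gamma$ minimize $|\hat G'\gamma|$ on the unit sphere. Since $G'\bar\gamma=0$,
$$\kappa^{-1}\sin\angle(\hat\gamma,\bar\gamma)\le|G'\hat\gamma|\le2|\hat G'-G'|.$$

*Lower bound.* Take $f,\epsilon,\gamma_i,\rho_i$ from Section 4.2. Let $F=\operatorname{diag}(1,f)$, completed by zero rows if $J>2$. Under hypothesis $i$, draw the positions as before and set
$$\bar\gamma=\frac{(1,\gamma_i)}{|(1,\gamma_i)|},\qquad\bar w_n=\frac{|(1,\gamma_i)|}{\sqrt2}.$$
Then $\bar\alpha_n=(1,1,0,\dots,0)/\sqrt2$. The nonzero eigenvalue of $G'$ is $(1+\gamma_i^{-2})/2\ge1/2$, so these configurations are admissible. Inequality (6) applies with $h=(e_1+e_2)/\sqrt2$. The sine of the angle between the two parameters is at least $\epsilon/2$. This sine is a metric on lines, so (5) gives the bound $c\delta^s$.

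Finally, place all spikes at $0$ with unit weights. Compare $\bar\gamma=(1,0)$ with $\bar\gamma=(\cos t,\sin t)$, where $t=\sigma/(2\sqrt N)$. In both cases $|\bar\alpha_n|\ge3/4$, and the nonzero eigenvalue of $G'$ is $f(0)^2\ge1/2$. The stacked means are at distance at most $5\sigma/8$, and (5) gives the bound $c\sigma/\sqrt N$. ∎
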